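\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Order and chaos in Lorentzian Kuramoto ensembles with delayed attraction and repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{05.45.Xt, 02.30.Ks, 05.45.Ac}

\begin{abstract}
Oscillator networks in nature often combine attractive and repulsive influences, each with its own transmission
delay. For the Kuramoto model with such couplings, stability boundaries of special states are known, but they do not
tell where a general initial condition ends up. Here, we study this question for infinitely many sinusoidally coupled
oscillators with a common Lorentzian frequency distribution of positive width. For equal delays, we find an energy of
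the order-parameter equation that never increases, however large the delay and the couplings. The order parameters of
every initial density approach the incoherent state, a uniformly rotating coherent state, or a breathing state given
by elliptic functions. We prove that all these breathing states are unstable, derive the exact stability boundaries of
all coherent states, and obtain the global phase diagram. Off the bifurcation boundaries, an open dense set of initial
conditions reaches stable incoherence or stable coherence. For unequal positive delays whose ratio avoids an explicit
countable set, and for a small enough frequency spread, we prove that nearly balanced couplings can produce stable
breathing and chaotic (horseshoe) dynamics.
\end{abstract}
\maketitle

{\it Introduction.} The Kuramoto model~\cite{Kuramoto} describes a population of self-sustained oscillators by their
phases alone, and much of its behavior can be computed exactly. With Lorentzian frequencies and instantaneous
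coupling, even the relaxation of the order parameter is known in closed form~\cite{OA08}. A transmission delay changes
this. The order parameter then evolves in an infinite-dimensional space, many rhythms can coexist, and nothing obvious
prevents quasiperiodic or chaotic motion.

Yeung and Strogatz~\cite{YS} found the stability boundaries of incoherence and synchrony for identical oscillators
with one delay, and observed unsteady order parameters in simulations. Earl and Strogatz~\cite{ES} carried the
criterion for synchrony over to networks, and Hong and Strogatz~\cite{HS} studied couplings of both signs without
delay. Wu and Dhamala~\cite{WD} brought these ingredients together by giving an attracting and a repelling group
separate delays. For identical oscillators, with equal delays or with instantaneous repulsion, they divided the
parameter plane into incoherent, bistable and coherent regions by linear analysis. For Lorentzian frequencies and one
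delay, Ott and Antonsen~\cite{OA08} derived a closed equation for the order parameter and pointed to the stability of
its coherent states as an unaddressed problem. Niu~\cite{Niu} and M\'etivier and Gupta~\cite{MG} analyzed its
bifurcations from incoherence. Choi and Pignotti~\cite{CP} proved synchronization of finite systems for restricted
delays and initial data, and Shu~\cite{Shu} recently proved linear damping at weak coupling for Gaussian frequencies.
We know of no earlier result that determines the fate of arbitrary initial conditions at arbitrary delay and coupling.

The difference between local and global information matters in applications. In neuronal networks, collective rhythms
depend on the balance of excitation and inhibition and on their relative timing~\cite{WC,BW}. A diagram of linear
stability predicts the behavior of such a system only if no other attractors are hidden in it. Two questions about
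the model of Ref.~\cite{WD} therefore arise. Are incoherence and coherence its only attractors? Does anything
qualitatively new happen when the two influences arrive at different times?

In this work, we address both questions in the continuum limit with a Lorentzian frequency spread $\Delta>0$. For equal
delays, every solution converges to a single state (Theorem~\ref{t1}). We determine which coherent states are stable
(Theorem~\ref{t2}) and show that no breathing state is (Theorem~\ref{t3}). This yields a global phase diagram
(Theorem~\ref{t4}), whose boundaries tend to those of Refs.~\cite{YS,WD} as $\Delta\to0$. For unequal positive delays,
outside a countable set of ratios and for small $\Delta$, stable breathing and chaos both occur near the balance of
attraction and repulsion (Theorem~\ref{t5}).

\medskip
{\it Methods and results.} The model of Ref.~\cite{WD}, with sinusoidal coupling and distributed frequencies, is
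\be
\dot\theta_i=\omega_i+\frac{k_1}{N_1}\sum_{j=1}^{N_1}\sin\big(\theta_j(t-\tau_1)-\theta_i(t)\big)
+\frac{k_2}{N_2}\sum_{j=N_1+1}^{N_1+N_2}\sin\big(\theta_j(t-\tau_2)-\theta_i(t)\big),
\ee
where $k_1>0\ge k_2$. We write $K=k_1+k_2$. The case $k_2=0$ is the model of Ref.~\cite{YS}. Both groups have the
frequency density $g(\omega)=(\Delta/\pi)/[(\omega-\omega_0)^2+\Delta^2]$ with $\Delta>0$. All our results concern the
continuum equations
\be\label{kin}
\partial_tf_j+\partial_\theta\big[(\omega+\im(He^{-i\theta}))f_j\big]=0,\qquad
H(t)=\sum_{j=1,2}k_jZ_j(t-\tau_j),\qquad Z_j=\iint e^{i\theta}f_j\,d\theta\,d\omega .
\ee
An initial condition consists of two densities $f_j\ge0$ with $\int f_j\,d\theta=g$ and two continuous histories $Z_j$ on
$[-\tau_j,0]$ with $|Z_j|\le1$. No matching at $t=0$ is required. We use the $L^1$ norm for densities and the uniform
norm for histories. Solutions exist for all $t\ge0$ by the method of steps.

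We first reduce (\ref{kin}) to one complex equation. The method is that of Refs.~\cite{OA08,OA09,MMS}, in a form that
allows all $L^1$ data. We regard $\mathbb C$ as a real plane with $\ip ab=\re(a\bar b)$ and define
\be
M_zb=b-\bar b\,z^2 .
\ee
The map $M_z$ is symmetric, with eigenvalue $1-|z|^2$ along $z$ and $1+|z|^2$ along $iz$. On a characteristic,
$\zeta=e^{i\theta}$ obeys $\dot\zeta=i\omega\zeta+\frac12M_\zeta H$. Let $G^{t,r}(\omega,\zeta)=\sum_{n\ge0}G^{t,r}_n(\omega)\zeta^n$
be the flow of this equation from time $r$ to time $t$. For $t\ge r$ and $\im\omega\ge0$, it preserves the closed unit
disk, is holomorphic in both arguments, and satisfies
\be\label{dG}
\partial_\zeta G^{t,r}=e^{i\omega(t-r)}\exp\Big(-\int_r^t\bar H(y)\,G^{y,r}\,dy\Big).
\ee
Hence $e^{-i\omega(t-r)}G_n^{t,r}$ is bounded in the upper half-plane for $n\ge1$. A term $a(\omega)e^{-in\theta}/2\pi$ in
$f_j$ at time $r$ contributes $\int G_n^{t,r}a\,d\omega$ to $Z_j(t)$ if $n\ge0$, and nothing if $n<0$. If
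\be\label{band}
a(\omega)=\int\alpha(y)e^{-i\omega y}dy,\qquad \alpha\in C_c^\infty(\mathbb R),
\ee
and $n\ge1$, then Cauchy's theorem shows that this contribution vanishes once $t-r\ge\max(0,\sup\mathrm{supp}\,\alpha)$,
whatever the field $H$.

We call a density {\it band-limited} if it is bounded below by a positive multiple of $g$ and differs from $g/2\pi$ by
finitely many such terms with $n\ne0$. These densities are dense. To see this, replace $f$ by $g/2\pi$ for large
$|\omega|$, smooth $f/g$ in $\omega$, take a Fej\'er mean in $\theta$, mix in a little of $g/2\pi$, and approximate the
remaining Fourier coefficients in the Schwartz topology.

The term $g/2\pi$ at time $0$ contributes $z(t):=G^{t,0}(\omega_0+i\Delta,0)$. Thus $Z_1=Z_2=z$ after a finite time for
band-limited data. Since $|G|\le1$, data within $\epsilon$ of these have $|Z_j-z|\le\epsilon$ after the same time.
Consequently, $Z_j-z\to0$ for every initial condition, and
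\be\label{red}
\dot z=(i\omega_0-\Delta)z+\tfrac12M_z\big[k_1z(t-\tau_1)+k_2z(t-\tau_2)+e(t)\big],\qquad e(t)\to0 .
\ee
Also $\sup|z|<1$, because $\frac{d}{dt}|z|^2\le-2\Delta|z|^2+(1-|z|^2)\sup|H|$. Equation (\ref{red}) with $e=0$ is the
{\it reduced equation}. Each of its solutions in the open unit disk is the order parameter of a solution of
(\ref{kin}): take $f_j(0)$ to be $g$ times the Poisson kernel with mean $z(0)$.

A {\it state} is the set of all rotations and time translates of a solution of the reduced equation that is periodic
up to a rotation. It is {\it incoherent} if $z=0$, {\it coherent} if $z=Re^{i\Omega t}$ with $R>0$, and {\it breathing} if
$|z|$ is not constant. We compare solutions through their segments over the longest delay, in the Sobolev space $H^1$.
A solution of (\ref{kin}) {\it converges} to a state if the segments of $z$ approach that set; the segments of $Z_1$ and
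$Z_2$ then approach it uniformly. A state is {\it stable} if it is asymptotically stable for the reduced equation, and
{\it unstable} if its linearization has an exponentially growing solution.

The initial conditions of (\ref{kin}) that converge to a stable state form an open set. Indeed, nearby solutions stay
close until $z$ has entered a trapping neighborhood of the state and $e$ has become uniformly small. A small error
that tends to zero can then neither expel them nor prevent convergence.

Parts (a)--(d) below treat equal delays. We find the possible limits in (a), and analyze the coherent, breathing and
incoherent states in (b), (c) and (d). Part (e) treats unequal delays. Each part ends with the theorem that it proves.

\medskip
{\it (a) Energy and limiting states.} Let $\tau_1=\tau_2=\tau>0$. If $K=0$, then (\ref{red}) gives $z\to0$. Shifting
$\theta$ by $\pi t/\tau$ and $\omega$ by $\pi/\tau$ reverses the signs of both couplings. After this shift, if needed, and a
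change of the time unit, we may assume $K=2$. In terms of the original parameters, the symbols $\tau$ and $\Delta$ now stand
for $|K|\tau/2$ and $2\Delta/|K|$, and the remaining parameter is
\be\label{vt}
\vartheta=\omega_0\tau\quad(K>0),\qquad \vartheta=\omega_0\tau+\pi\quad(K<0).
\ee
With $v(t)=e^{-i\vartheta t/\tau}z(t)$, the reduced equation becomes
\be\label{uv}
\dot u=M_uv-\Delta u=M_u\nabla_uL(u,v),\qquad u(t):=e^{i\vartheta}v(t+\tau),
\ee
where $L=\ip uv+U(u)+U(v)$ and $U(v)=\frac\Delta2\ln(1-|v|^2)$. We put
\be
\Phi(v)=\frac{\Delta^2|v|^2}{1-|v|^2}-|v|^2,\qquad h(u,v)=|u|^2+|v|^2-\re(u^2\bar v^2)-2\Delta\ip uv .
\ee
Direct expansion and the symmetry of $h$ give the identities on which everything rests:
\be\label{key}
\ip{M_u\nabla_uL}{\nabla_uL}-\Phi(u)=h=\ip{M_v\nabla_vL}{\nabla_vL}-\Phi(v),\qquad
M_u\nabla_uL=\tfrac12\nabla_vh,\qquad M_v\nabla_vL=\tfrac12\nabla_uh .
\ee
We define the energy of the segment of $v$ on $[t,t+\tau]$ by
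\be\label{E}
E=\int_t^{t+\tau}\Lambda(v,\dot v)\,dr-2L(u(t),v(t)),\qquad \Lambda(v,\dot v)=\ip{M_v^{-1}\dot v}{\dot v}+\Phi(v).
\ee
Let $p=M_v^{-1}\dot v$. By (\ref{uv}) and (\ref{key}), $\Lambda(u,\dot u)=h+2\Phi(u)$ and $\ip{\nabla_uL}{\dot u}=h+\Phi(u)$.
Since $\Lambda$ is rotation invariant, $\dot E=-h-\Phi(v)-\ip{M_vp}{p}-2\ip{\nabla_vL}{M_vp}$. Using (\ref{key}) again,
\be\label{diss}
\dot E=-\ip{M_vw}{w}\le0,\qquad w:=p+\nabla_vL .
\ee

We also need the first variation of $E$. The Lagrangian $\frac12\Lambda(u,\dot u)$ has momentum $v+\nabla U(u)$ and, by
(\ref{key}), Hamiltonian $\frac12h$. Its Euler--Lagrange expression is therefore
$-\frac12\nabla_uh-\dot v=-M_vw$. The boundary term at the right end vanishes by (\ref{uv}). Thus, if (\ref{uv}) holds on
$[t-\tau,t]$,
\be\label{grad}
\tfrac12\,dE\,[\xi]=-\ip{w(t)}{\xi(t)}-\int_{t-\tau}^t\ip{M_vw(r)}{e^{i\vartheta}\xi(r+\tau)}\,dr .
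\ee

We now classify the solutions of constant energy that are defined for all times and have $\sup|v|<1$. By (\ref{diss}),
these include all states. They have $w=0$, so they are critical points of $E$ and solve the ordinary differential
equations
\be\label{ode}
\dot u=M_uv-\Delta u=\tfrac12\nabla_vh,\qquad \dot v=-M_vu+\Delta v=-\tfrac12\nabla_uh .
\ee
Special solutions of delay equations were obtained from Hamiltonian systems by Kaplan and Yorke~\cite{KY}; here such a
system will capture every limit. Write $u\bar v=P+iJ$ and $\ell(x)=P-(P+\Delta)x$. Along (\ref{ode}), $h$ and $J$ are
constant, and
\be\label{polar}
\dot P=|v|^2-|u|^2,\qquad \frac{d|u|^2}{dt}=2\ell(|u|^2),\qquad \frac{d|v|^2}{dt}=-2\ell(|v|^2),\qquad
\frac{d\arg v}{dt}=-J\big(1+|v|^{-2}\big).
\ee
Comparing coefficients, we find
\be\label{cubic}
C(x)-\ell(x)^2=(x-1)(x-|u|^2)(x-|v|^2),\qquad C(x):=x(1-x)(h-x)+\Delta^2x^2-J^2(1-x^2).
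\ee
Hence $\rho=|v|^2$ satisfies $\dot\rho^2=4C(\rho)$, where $C$ is a monic cubic with $C(0)=-J^2$ and $C(1)=\Delta^2$.

If $\rho$ is constant, the solution is incoherent or coherent. Otherwise $C$ has roots $0\le x_1<x_2\le x_3<1$, and $\rho$
moves in $[x_1,x_2]$. The case $x_2=x_3$ is impossible. In that case $\dot\rho>0$ at all times after the unique minimum
of $\rho$. At that minimum, however, $\ell(x_1)=0$ and $\ell(1)=-\Delta$, so $\dot\rho(t+\tau)=2\ell(|u|^2)\le0$. Thus the
roots are simple, $\rho$ is an elliptic function with some real period $T$, and the solution is a breathing state. Up to
rotation and translation, it is the solution of (\ref{ode}) with
\be\label{ic}
v(0)=\sqrt{x_2},\qquad u(0)=\Big(\frac{\Delta x_2}{1-x_2}+iJ\Big)\Big/\sqrt{x_2},
\ee
so it is determined by $(h,J)$.

Next we ask which pairs $(h,J)$ occur. Consider (\ref{ode}) and (\ref{ic}) for any pair with $0\le x_1<x_2<x_3<1$; these
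pairs form an open set, since $x_1x_2x_3=J^2$. For $m\ge1$, put
\be
T_m=\int_{\Gamma_m}\frac{dx}{2\sqrt C},\qquad \Theta_m=J\int_{\Gamma_m}\frac{1+x}{x}\,\frac{dx}{2\sqrt C},\qquad
\int_{\Gamma_m}:=2m\int_{x_3}^1+\,(2m-1)\int_1^\infty .
\ee
We claim that
\be\label{shift}
u(t)=\pm e^{i\Theta_m}v(t+T_m).
\ee

Let $X(r)$ be the Weierstrass solution of $\dot X^2=4C(X)$ with a pole at $0$. On the real axis, $X$ falls from $\infty$ to
$x_3$ and returns with period $T$. On the parallel line through the imaginary half-period, it is a translate of $\rho$.
The numbers $T_m$ are exactly the positive times at which $X=1$ and $\dot X=2\Delta$; in particular, $T_m>T/2$. By
(\ref{polar}) and (\ref{cubic}), the line $y=\ell(x)$ meets the curve $y^2=C(x)$ at
\[
\big(|u|^2,\tfrac12\tfrac{d}{dt}|u|^2\big),\qquad \big(|v|^2,-\tfrac12\tfrac{d}{dt}|v|^2\big),\qquad (1,-\Delta).
\]
The arguments of three collinear points sum to a period, so $|u(t)|=|v(t+T_m)|$. If $J=0$, then $u$ and $v$ are real and
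analytic, and (\ref{shift}) follows.

If $J\ne0$, then $P$ extends to the elliptic function $(\Delta X-\dot X/2)/(1-X)$, which has a pole at $0$. By analytic
continuation, $P^2+J^2=X(r)X(r+T_m)$ and $\dot P=X(r)-X(r+T_m)$. Consider
\[
\frac{P(r)+iJ}{P(r)-iJ}\,\exp\Big(2iJ\int_r^{r+T_m}\big(1+1/X(y)\big)\,dy\Big).
\]
This function is single valued, because $2iJ/X$ has residues $\pm1$, and its logarithmic derivative vanishes. It equals
$e^{2i\Theta_m}$ at $r=0$, and $[u(t)/v(t+T_m)]^2$ on the parallel line by (\ref{polar}). This proves (\ref{shift}). A
breathing state must therefore satisfy, for some $m$,
\be\label{close}
\tau=T_m(h,J),\qquad \vartheta\equiv\Theta_m(h,J)\pmod\pi .
\ee

The solutions of (\ref{close}) are isolated. The form $\frac12T_m\,dh-\Theta_m\,dJ$ is closed, being the limit of the
differentials of $\int_{\Gamma_m}\sqrt C\,dx/[2x(1-x)]$ as cutoffs at $x=1$ and $x=\infty$ are removed. The Jacobian matrix
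of $(\frac12T_m,-\Theta_m)$ is thus symmetric. Its quadratic form is
\be\label{q}
q=\tfrac12T_m'h'-\Theta_m'J',
\ee
where primes denote derivatives along a curve in the $(h,J)$ plane. It suffices to show that $q$ takes both signs.

First keep $x_3$ fixed, with $J'=1$ and $h'=2J(1+x_3)/x_3$. Then $C'=2J(1-x)(x-x_3)/x_3$, and differentiation under the
integral sign gives
\be\label{neg}
q=-\int_{\Gamma_m}\Big[1+x+\frac{x_1x_2}{x_3}\,\frac{(1-x)(x-x_3)}{(x-x_1)(x-x_2)}\Big]\frac{dx}{2x\sqrt C}<0 .
\ee
The inequality holds because the last term in the bracket is nonnegative for $x_3<x<1$ and exceeds $-1$ for $x>1$.

Now keep $J$ fixed, with $h'=1$. Since $\partial_hC=x(1-x)$, the integral $\int_1^\infty C^{-1/2}dx$ has a positive
derivative. The function $\gamma(x)=x(1-x)[(x-x_1)(x-x_2)]^{-3/2}$ is positive and decreasing on $[x_3,1)$. Writing the
other integral as half of a loop integral around $x_3$, we obtain
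\[
\partial_h\int_{x_3}^1\frac{dx}{\sqrt C}=\frac{\gamma(x_3)}{\sqrt{1-x_3}}
+\frac12\int_{x_3}^1\frac{\gamma(x_3)-\gamma(x)}{(x-x_3)^{3/2}}\,dx>0 .
\]
So $q>0$ in this direction, and there are at most countably many breathing states.

A coherent state has $u=e^{i\delta}v$, where $\delta\equiv\Omega\tau$ is the phase gained during one delay. By (\ref{uv}),
$(1-\rho)\cos\delta=\Delta$, and $v$ rotates at the rate $-(1+\rho)\sin\delta$. Coherent states thus require $\Delta<1$ and
correspond to the solutions of
\be\label{W}
\vartheta\equiv W(\delta):=\delta+2\tau\sin\delta-\Delta\tau\tan\delta\pmod{2\pi},\qquad
|\delta|<\delta_0:=\arccos\Delta .
\ee
There are finitely many, since $W$ is odd and is strictly concave on $[0,\delta_0]$.

Finally, consider any solution of (\ref{red}), and let $E(t)$ be its energy. Every sequence of translates of $v$ by
times tending to infinity has a subsequence that converges locally uniformly, together with its derivative, to a
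solution of (\ref{uv}) on the whole line. Suppose that $E(t)$ has no limit. Choose $a<b$ strictly between its lower and
upper limits, with $a$ different from the countably many energies of states. There are intervals $[t_n,t_n']$, with
$t_n\to\infty$, on which $E\ge a$, $E(t_n)=a$ and $E(t_n')=b$. A limit of the translates by $t_n$ has nonincreasing
energy. Hence $t_n'-t_n\to\infty$, and this limit has energy $a$ for all $t\ge0$. A further limit of translates is a state
of energy $a$, which is a contradiction.

Thus $E(t)$ converges, and every limit of translates belongs to a state. The limit set is compact and connected, and it
is covered by countably many disjoint compact states. By Sierpi\'nski's theorem, a compact connected set has no
nontrivial partition into countably many closed sets. We have proved the following.

\begin{theorem}\label{t1}
Let $\tau_1=\tau_2>0$ and $\Delta>0$. For all $k_1>0\ge k_2$ and all $\omega_0$, every solution of (\ref{kin}) or of the reduced
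equation converges to a single state. That state is incoherent, coherent, or one of at most countably many breathing
states, which are given by (\ref{ode}), (\ref{ic}) and (\ref{close}).
\end{theorem}

{\it (b) Stability analysis of coherent states.} At a state, we write the energy of $v+\epsilon\xi$ on $[t,t+\tau]$ as
$E+\epsilon^2Q_t(\xi)+o(\epsilon^2)$. The form $Q_t$ is represented on $H^1$ by a self-adjoint operator $A_t$, which is the sum
of a coercive and a compact operator. If $Q_t$ is positive except along the rotation $iv$, then a coherent state is a
strict local minimum and an isolated critical orbit of $E$. It is then stable, by (\ref{diss}) and Theorem~\ref{t1}.

Conversely, {\it any state at which $Q_t$ takes a negative value is unstable}. Let $\xi$ solve the linearized equation
with $N(t):=-Q_t(\xi)$ initially positive, and let $\eta$ be the linearization of $w$. Expanding (\ref{diss}) gives
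$\dot N=\ip{M_v\eta}{\eta}\ge0$. Linearizing (\ref{grad}) gives, after one delay,
\[
\|A_t\xi\|^2\le{\rm const}\cdot\big[\dot N(t)+N(t)-N(t-\tau)\big].
\]
The nonzero spectrum of $A_t$ is bounded away from $0$, so $|Q_t(\xi)|\le n\|A_t\xi\|^2$ for all $\xi$, with an integer $n$
that may depend on $t$. By Baire's theorem, one $n$ serves on a whole interval $[a,b]$, and hence on its translates by
the period. Integration over any late translate yields $N(b)\ge(1+\epsilon_0)N(a-\tau)$ with a fixed $\epsilon_0>0$. So $N$,
and with it $\|\xi\|$, grows exponentially.

For a coherent state, put $c=\cos\delta>0$, $s=\sin\delta$ and $\kappa=s^2-\rho$. We perturb $|v|^2$ by $x(t)$ and $\arg v$ by
$\psi(t)$ on $[-\tau/2,\tau/2]$. We mark the values at the two ends by $\pm$ and write $\Psi=\psi_+-\psi_-$. Expanding
(\ref{E}),
\be\label{Q}
Q=\int_{-\tau/2}^{\tau/2}\Big[\frac{\dot x^2-4\kappa x^2}{4\rho(1-\rho)}
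+\frac{\rho}{1+\rho}\Big(\dot\psi-\frac{sx}{\rho}\Big)^2\Big]dt
+\frac{c(x_+-x_-)^2}{4\rho}+\frac{c(x_+^2+x_-^2)}{2(1-\rho)}+s\Psi(x_++x_-)+\rho c\Psi^2 .
\ee
Minimizing over $\psi$ with $\Psi$ fixed replaces the second term of the integral by
$\frac{\rho}{\tau(1+\rho)}\big(\Psi-\frac s\rho\int x\big)^2$. The odd part of $x$ then decouples from $\Psi$ and the even part.

The odd part contributes $\mathcal B(x)/[2\rho(1-\rho)]$, where
\[
\mathcal B(x)=\int_0^{\tau/2}(\dot x^2-4\kappa x^2)\,dt+2cx_+^2,\qquad x(0)=0 .
\]
The lowest mode is $\sin2\mu t$ with $\mu\tau+\arctan(\mu/c)=\pi$, and its eigenvalue is $4(\mu^2-\kappa)$. Thus $\mathcal B$ is
positive exactly when
\be\label{hopf}
\tau\sqrt{\kappa_+}+\arctan\big(\sqrt{\kappa_+}/\cos\delta\big)<\pi,\qquad \kappa_+=\max(0,\sin^2\delta-\rho),
\ee
and it takes negative values when the inequality is strictly reversed.

For the even part, we use $s^2(1-\rho)=\kappa+\rho c^2$. The vector with constant $x=-(1-\rho)s$ and $\Psi=c$ lies outside the
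hyperplane $\Psi=\frac s\rho\int x$. Its $Q$-product with a vector of this hyperplane is
$\kappa\big(\frac s\rho\int x-\Psi\big)=0$. On the vector itself,
\be\label{fold}
Q=\frac{c\,[\rho c+\tau s^2(1-\rho)]}{\tau(1+\rho)}\;\frac{dW}{d\delta}.
\ee
On the hyperplane, we set $Y(t)=\int_0^tx$ and integrate by parts to find
\[
2\rho(1-\rho)\,Q=\int_0^{\tau/2}(\ddot Y+4\kappa Y)^2dt+4\kappa\,\mathcal B(Y)+2c\rho\,(\dot Y_++2cY_+)^2 .
\]
This is positive if $\kappa\ge0$ and (\ref{hopf}) holds. If $\kappa<0$, the whole even part is positive directly from
(\ref{Q}), because the boundary form $cx_+^2/(1-\rho)+2s\Psi x_++\rho c\Psi^2$ is then positive definite. The signs in
(\ref{hopf}) and (\ref{fold}) therefore decide stability.

\begin{theorem}\label{t2}
Let $\tau_1=\tau_2>0$ and $\Delta>0$, in the units of part (a). The coherent state (\ref{W}), with
$R^2=\rho=1-\Delta/\cos\delta$, is stable if $1+2\tau\cos\delta-\Delta\tau/\cos^2\delta>0$ and (\ref{hopf}) holds. It is unstable
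if either inequality is strictly reversed.
\end{theorem}

{\it (c) Stability analysis of breathing states.} We turn the inequality (\ref{neg}) into a perturbation that lowers the
energy. Hessians of action integrals have been used in a related way for spatially quasiperiodic states of the
Ginzburg--Landau and nonlinear Schr\"odinger equations~\cite{BR,GH}.

Take a breathing state, and move $(h,J)$ along the curve used in (\ref{neg}). Let $\chi$ be the resulting derivative of the
solution $v$ of (\ref{ode}) and (\ref{ic}). Every $v$ in this family solves the Euler--Lagrange equation of
$\frac12\Lambda$, with momentum $p=-\nabla_vL$, Hamiltonian $\frac12h$ and angular momentum $\ip{p}{iv}=-J$. So $\chi$, $\dot v$
and $iv$ are Jacobi fields, that is, solutions of the linearized Euler--Lagrange equation. By (\ref{shift}), the
derivative of $u(t)$ along the curve is $e^{i\vartheta}(\chi+n)(t+\tau)$, where
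\[
n=T_m'\,\dot v+i\,\Theta_m'\,v .
\]

Since $\tau>T/2$, we can choose a window of length $\tau$ whose interior contains a minimum $t_1$ and a maximum $t_2$ of
$|v|$. At $t_j$, some nontrivial real combination $n_j$ of $\dot v$ and $iv$ vanishes. For $J\ne0$, it is a multiple of
$\dot v+iJ(1+1/x_j)v$. For $J=0$, it is a multiple of $iv$ at $t_1$, where $v=0$, and of $\dot v$ at $t_2$. In both cases the
two combinations are independent, so we can choose their coefficients to make $n_1+n_2=n$. The function
\be
\xi=\chi+n_1\mathbf 1_{t>t_1}+n_2\mathbf 1_{t>t_2}
\ee
is continuous and is piecewise a Jacobi field. It equals $\chi$ near the left end and $\chi+n$ near the right end. It
therefore satisfies the linearization of the natural boundary conditions of $E$, which are the two equations (\ref{ode}).

When we integrate $Q(\xi)$ by parts, only the corners contribute:
\[
Q(\xi)=-\sum_{j=1,2}\ip{p[n_j]}{\xi}\big|_{t=t_j},
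\]
where $p[b]$ is the variation of the momentum along $b$. Since $n_j(t_j)=0$, each term is a value of
$\Sigma(a,b)=\ip{p[a]}{b}-\ip{p[b]}{a}$, with $a=n_j$. For a Jacobi field $b$, Hamilton's equations give
$\Sigma(\dot v,b)=-\frac12h[b]$ and $\Sigma(iv,b)=J[b]$, where $h[b]$ and $J[b]$ are the variations of $h$ and $J$. These
variations vanish for $n_1$ and $n_2$, and they equal $h'$ and $J'$ for $\chi$. Hence
\be
Q(\xi)=-\Sigma(n,\chi)=\tfrac12T_m'h'-\Theta_m'J'=q<0
\ee
by (\ref{neg}). The criterion at the start of part (b) now applies.

\begin{theorem}\label{t3}
For $\tau_1=\tau_2>0$ and $\Delta>0$, every breathing state is unstable.
\end{theorem}

{\it (d) Stability analysis of the incoherent state and the phase diagram.} A breathing state has
$\Delta^2=\prod_j(1-x_j)<1-x_3$. For $\Delta\ge1$, the incoherent state is therefore the only one. For $\Delta<1$, we define
\be\label{D}
D={\rm dist}(\vartheta,2\pi\mathbb Z)\in[0,\pi],\qquad W_0=W(\delta_0)=\delta_0+\tau\sin\delta_0,\qquad
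W_*=\max_{[0,\delta_0]}W .
\ee
The characteristic equation of the incoherent state is $\lambda+\Delta=e^{-\lambda\tau-i\vartheta}$~\cite{YS}. It has a root
with real part $a\ge0$ exactly when $\vartheta\equiv\pm(\delta+\tau e^{-a\tau}\sin\delta)$ for a $\delta\in[0,\pi/2)$ with
$\cos\delta=(a+\Delta)e^{a\tau}$. As $a$ increases from $0$, the expression in parentheses decreases from $W_0$ to $0$. So
incoherence is stable for $D>W_0$ and unstable for $D<W_0$.

If $D<W_*$, the smallest nonnegative solution of $W(\delta)=D$ has $\delta<\delta_0$ and $dW/d\delta>0$. It also satisfies
(\ref{hopf}), because for $\kappa>0$ the left side of (\ref{hopf}) is less than $\tau\sin\delta+\delta\le W(\delta)\le\pi$. One of
$\pm\delta$ thus gives a stable coherent state.

If $D>W_*$, there is no coherent state, since $0\le W\le W_*$ on $[0,\delta_0]$. There is no breathing state either. The
bound $C(x)\le x^2(x-x_3)$ for $x\ge x_3$ would give $\tau\ge T_1\ge(\pi-\arcsin\sqrt{x_3})/\sqrt{x_3}$. Together with
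$\sqrt{x_3}<\sin\delta_0$, this would imply $W_0>\pi\ge D$.

Each boundary in Theorem~\ref{t2} is attained by at most one $|\delta|$, because $dW/d\delta$ decreases and
$\kappa=\Delta/c-c^2$ increases with $|\delta|$. Apart from at most three values of $D$, every state is therefore either stable
or unstable. It remains to show that a dense set of initial conditions of (\ref{kin}) avoids the unstable states. We do
this by hiding in the initial density a perturbation that acts only at a later time, as in a plasma echo.

Start from band-limited data, and choose $r$ so large that $Z_1=Z_2=z$ for $t\ge r-2\tau$. Let $\mathcal A$ be the Fr\'echet
space of smooth complex functions $\alpha$ supported in $[0,\tau]$. With $a$ given by (\ref{band}), add
$\re(ae^{-i\theta})/\pi$ to $f_1$ at time $r$, and transport the result back to time $0$ with the unperturbed field. For
$\alpha$ near $0$, the change is bounded by a small multiple of $g$, so we obtain a nearby admissible initial condition.

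The added term contributes $b(t)=\int G_1^{t,r}a\,d\omega$ to $Z_1$. For $t\le r$ this vanishes, since the backward flow is
bounded and holomorphic in the lower half-plane, where $a$ decays. The field is thus unchanged up to time $r+\tau$. For
$t\ge r+\tau$ we have $b=0$ again, as shown after (\ref{band}). The only effect on (\ref{red}) is an input
$e(t)=k_1b(t-\tau)$ during $[r+\tau,r+2\tau]$.

These inputs are dense in $L^2$. On $[r,r+\tau]$ the field is Lipschitz, and $G_0=G_0^{t,r}$ solves
$\dot G_0=(i\omega-\frac12\bar HG_0)G_0+\frac12H$ with $G_0^{r,r}=0$. Variation of constants and one integration by parts give
$G_0=O(1/|\omega|)$ in the closed upper half-plane. By (\ref{dG}), $e^{-i\omega(t-r)}G_1^{t,r}-1$ is then bounded in the Hardy
space of that half-plane, uniformly for $t\in[r,r+\tau]$. The Paley--Wiener theorem gives
\[
b(r+y)=2\pi\Big[\alpha(y)+\int_y^\tau V(y,y')\,\alpha(y')\,dy'\Big]
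\]
with a square-integrable kernel $V$. This Volterra operator is invertible on $L^2(0,\tau)$.

Since $M_z$ is invertible, solving the linearized equation over one delay maps the pair (initial value, delayed input)
isomorphically from $\mathbb C\times L^2$ onto $H^1$. Moreover, the $H^1$ segments that vanish at their left end supply a
dense set of such pairs for the next step. Hence, for $n\ge2$, the map from $\alpha$ to the segment of $z$ on
$[r+n\tau,r+(n+1)\tau]$ has a derivative with dense range at every $\alpha$. By the same argument, the linearized flow
has dense range over any time span.

Near an unstable state, consider the time-$\tau$ map if the state is incoherent, the same map modulo rotations if it is
coherent, and a Poincar\'e map modulo rotations if it is breathing. In each case we have a fixed point of a $C^1$ map
whose derivative has a compact power and an eigenvalue outside the unit circle. All orbits that converge to this point
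eventually lie in a local center-stable manifold of class $C^1$ and positive codimension~\cite{KWW}. By the dense range
property, the $\alpha$ whose solutions converge to the state lie in countably many local zero sets of $C^1$ functions
with nonzero derivative. They form a meager subset of $\mathcal A$. There are only countably many states, so Baire's theorem
gives arbitrarily small $\alpha$ that avoid all the unstable ones. With Theorem~\ref{t1} and the openness noted before
part (a), we obtain the phase diagram, which we state in the original units.

\begin{theorem}\label{t4}
Let $\tau_1=\tau_2=\tau>0$ and $\Delta>0$. If $|K|\le2\Delta$, every solution of (\ref{kin}) converges to the incoherent state.
If $|K|>2\Delta$, let
\[
W(\delta)=\delta+|K|\tau\sin\delta-\Delta\tau\tan\delta,\qquad \delta_0=\arccos\frac{2\Delta}{|K|},\qquad
W_0=W(\delta_0),\qquad W_*=\max_{[0,\delta_0]}W,
\]
and let $D$ be the distance from the angle (\ref{vt}) to $2\pi\mathbb Z$.
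\begin{itemize}
\item[(i)] If $D>W_*$, the incoherent state is stable and every solution converges to it.
\item[(ii)] If $W_0<D<W_*$, the incoherent state and at least one coherent state are stable.
\item[(iii)] If $D<W_0$, the incoherent state is unstable and at least one coherent state is stable.
\end{itemize}
For given $|K|>2\Delta$ and $\tau$, and all but at most three values of $D$, the initial conditions that converge to a stable
incoherent or coherent state form an open dense set.
\end{theorem}

As $\Delta\to0$, we have $W_0\to(\pi+|K|\tau)/2$ and $W_*\to\pi/2+|K|\tau$. These are the two families of boundary curves
found for equal delays in Ref.~\cite{WD}, for either sign of $K$.

\medskip
{\it (e) Unequal delays.} We return to the original units and let $\tau_1,\tau_2>0$, with $d=\tau_2-\tau_1\ne0$. We assume
\be\label{ratio}
3\tau_1/d\notin\mathbb Z,\qquad 4\tau_1/d\notin\mathbb Z .
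\ee
Our aim is to locate a coherent state with a triple zero eigenvalue. Ib\'a\~nez and Rodr\'{\i}guez~\cite{IR} showed that
generic unfoldings of such nilpotent points contain chaos, and we will use the same rescaling.

By (\ref{ratio}), the number $e^{2\pi i\tau_1/d}$ has order at least five, possibly infinite, so its powers visit every open
quadrant. We can thus choose $\Omega_0>0$ with $\Omega_0d\in2\pi\mathbb Z$ such that
${\rm sgn}(d)\,e^{-i\Omega_0\tau_1}=e^{i\varphi}$ with $0<\varphi<\pi/2$. In the frame rotating at $\Omega_0$, the reduced equation is
\be\label{two}
\dot z=(i\nu-\Delta)z+M_z\Big\{\beta e^{i\varphi}\Big[\frac{z(t-\tau_1)-z(t-\tau_2)}{d}+\sigma z(t-\tau_2)\Big]\Big\},
\ee
where $\beta=k_1|d|/2$, $\sigma=K/(k_1d)$ and $\nu=\omega_0-\Omega_0$.

When $\sigma=\nu=\Delta=0$, every constant is a solution. At $z=\sqrt\rho$, the characteristic matrix is
$\lambda[I-S(\lambda)B]$, with
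\[
S(\lambda)=\frac1d\int_{\tau_1}^{\tau_2}e^{-\lambda y}dy,\qquad
B=\beta\begin{pmatrix}1-\rho&0\\0&1+\rho\end{pmatrix}
\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}.
\]
Here ${\rm tr}\,B=2\beta\cos\varphi$ and $\det B=\beta^2(1-\rho^2)$. We take $\beta_0=1/\cos\varphi$ and $\rho_0=\sin\varphi$ as our base
point. There $B-I$ is nilpotent and nonzero, and the characteristic function is $\lambda^2[1-S(\lambda)]^2$. It has a
fourfold root at $0$. All other roots have negative real part, because $|S(\lambda)|<1$ for $\re\lambda\ge0$,
$\lambda\ne0$.

The linearization has a solution with $\dot\xi=at+b$, where $a$ spans $\ker(B-I)$ and $(B-I)b=\frac12(\tau_1+\tau_2)a$. The
radial component of $a$ is nonzero. The solutions $\xi$, $\dot\xi$ and $\ddot\xi$ thus have radial components of degrees
$2$, $1$ and $0$ in $t$. Together with the rotation, they span the center space.

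We apply the center manifold theorem for delay equations~\cite{DGLW} in polar coordinates, with a cutoff that does not
depend on the overall phase, and factor out that phase. We obtain a locally attracting three-dimensional manifold,
which is $C^k$ in the variables and parameters for any prescribed $k$. By the preceding paragraph, $\rho=|z|^2$ and its
first two time derivatives are coordinates on it. The flow is therefore
\be\label{jerk}
\dddot\rho=F(\rho,\dot\rho,\ddot\rho;\beta,\sigma,\nu,\Delta).
\ee
Let $F_0$, $F_1$ and $F_2$ be the values of $F$, $\partial F/\partial\dot\rho$ and $\partial F/\partial\ddot\rho$ at
$\dot\rho=\ddot\rho=0$.

For $\sigma=\nu=\Delta=0$, we have $F_0\equiv0$, and the roots of $\lambda^2-F_2\lambda-F_1$ are the two small $\lambda$ for which
$1/S(\lambda)$ is an eigenvalue of $B$. The function $1/S$ is locally invertible at $0$, and
$(\rho,\beta)\mapsto({\rm tr}\,B,\det B)$ is locally invertible at the base point. Hence
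$\partial(F_1,F_2)/\partial(\rho,\beta)$ is invertible there.

The zeros of $F_0$ are the solutions $\sqrt\rho\,e^{i\Omega t}$ of (\ref{two}) with small $\Omega$. At $\beta=\beta_0$, to first
order in $(\Omega,\sigma,\nu,\Delta)$, they satisfy
\be\label{lin}
\Delta=(1-\rho)(\sigma-\Omega\tan\varphi),\qquad \nu+\rho\,\Omega+(1+\rho)\sigma\tan\varphi=0 .
\ee
We eliminate $\Omega$ from the exact equations by the implicit function theorem. This leaves one equation $\Pi=0$, where
$\Pi$ vanishes identically for $\sigma=\nu=\Delta=0$ and
\be\label{Pi}
\Pi=\nu+\sigma\big[(1+\rho)\tan\varphi+\rho\cot\varphi\big]-\frac{\Delta\rho\cot\varphi}{1-\rho}+\cdots .
\ee
The omitted terms are of second order in $(\beta-\beta_0,\sigma,\nu,\Delta)$. Since $F_0$ vanishes on the hypersurface $\Pi=0$,
it is a smooth multiple of $\Pi$. The factor is nonzero at the base point. Otherwise $\partial_\nu F=0$ there, and the
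tangent to the center manifold in the $\nu$ direction would solve (\ref{lin}) with $\nu=1$ and $\sigma=\Delta=0$, which is
impossible.

By (\ref{Pi}), the Jacobian matrix of
\be\label{unfold}
(\nu,\sigma,\rho,\beta)\mapsto(F_0,\partial_\rho F_0,F_1,F_2)
\ee
is now block triangular and invertible at the base point. For each small $\Delta>0$, the map (\ref{unfold}) has a
nondegenerate zero within $O(\Delta)$ of that point. At this zero,
$\partial_\rho^2\Pi=-2\Delta\cot\varphi/(1-\rho_0)^3+O(\Delta^2)$, so $A:=\frac12\partial_\rho^2F_0\ne0$.

Fix such a $\Delta$ and any real $a_0,a_1,a_2$. For small $\epsilon>0$, choose $(\nu,\sigma,\rho_\epsilon,\beta)$ so that (\ref{unfold})
takes the value $(\epsilon^6a_0/A,\,0,\,\epsilon^2a_1,\,\epsilon a_2)$. The substitution $\rho(t)=\rho_\epsilon+\epsilon^3x(\epsilon t)/A$ turns
(\ref{jerk}) into
\be\label{limit}
x'''=a_0+a_1x'+a_2x''+x^2+O(\epsilon),
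\ee
with the error measured in $C^1$ on compact sets. Every compact hyperbolic set of the limiting equation therefore
appears in (\ref{two}) modulo rotations, and it persists on an open set of parameters. We apply this twice.

For $a_1=-1$ and $a_2=0$, the limiting equation is the Michelson system for $-2x$. Wilczak~\cite{Wilczak} proved, with
interval arithmetic, that it has an orbit homoclinic to a saddle-focus for suitable $a_0<0$. The eigenvalues sum to
zero, so the real part of the complex pair is half as large in modulus as the real eigenvalue. Shilnikov's
theorem~\cite{Shilnikov} then gives a suspended hyperbolic horseshoe.

For $a_1=a_2=-1$ and $a_0=-\mu^2/4$, the variable $y=x+\mu/2$ obeys $y'''+y''+y'+\mu y=y^2$. At $\mu=1$ the characteristic
polynomial is $\mathcal P(\lambda)=(\lambda+1)(\lambda^2+1)$, and the roots $\pm i$ cross the imaginary axis with speed $1/4$.
For $y=\zeta e^{it}+{\rm c.c.}+\cdots$, the coefficient of $|\zeta|^2\zeta$ in the amplitude equation is
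$[4/\mathcal P(0)+2/\mathcal P(2i)]/\mathcal P'(i)$, with real part $-9/10$. The Hopf bifurcation is supercritical and creates a
hyperbolic attracting cycle. Since the center manifold attracts, this cycle is a stable breathing state.

\begin{theorem}\label{t5}
Let $\tau_1\ne\tau_2$ be positive delays that satisfy (\ref{ratio}). For every sufficiently small $\Delta>0$, there are two
nonempty open sets of parameters $(k_1,k_2,\omega_0)$, with $k_1>0>k_2$ and $(k_1+k_2)/k_1=O(\Delta)$, with the following
properties. On the first, the reduced equation has a suspended hyperbolic horseshoe modulo rotations, so (\ref{kin}) has
solutions on which $|Z_1|=|Z_2|$ is chaotic. On the second, there is a stable breathing state, which attracts a nonempty
open set of initial conditions of (\ref{kin}).
\end{theorem}

{\it Conclusions and discussion.} For a Lorentzian ensemble in which attraction and repulsion share one delay, the order
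parameter descends the energy (\ref{E}), up to a vanishing transient. Long delays and strong couplings can create many
coexisting states, but they cannot create a stable modulation or sustained chaos. A dominant repulsion acts exactly
like an attraction with the center frequency shifted by $\pi/\tau$. By Theorem~\ref{t4}, it leads to coherence from
generic initial conditions in region (iii), off the bifurcation boundaries. This gives a global form to the observation
of Wu and Dhamala that delay helps a repulsive network to synchronize.

This order depends on the two delays being equal. Condition (\ref{ratio}) allows delays that are arbitrarily close,
although our construction then requires couplings and frequencies that grow at least like $1/|\tau_2-\tau_1|$. For
excitatory-inhibitory systems, the result suggests that near balance a difference in timing can by itself make the
level of synchrony oscillate.

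Several cases remain open. The horseshoes of Theorem~\ref{t5} are saddle sets, and we have not proved that a chaotic
attractor exists. Our theorems do not cover a delayed attraction combined with a nonzero instantaneous repulsion, which
is the second scenario of Ref.~\cite{WD}. Nor do they cover exactly identical oscillators, non-Lorentzian frequencies,
or finite ensembles such as those simulated in Ref.~\cite{YS}.

\end{document}
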